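# A safe screening rule for labeled and unlabeled samples in Laplacian support vector machine

Claude

*Autonomous unpublished manuscript*

**Keywords:** Semi-supervised learning; Support vector machine; Safe screening; Variational inequality; Rational approximation

## Abstract

The safe screening rule of Yang and Xu for Laplacian support vector machine (LapSVM) discards only labeled samples, and it inverts a matrix built from all samples at every parameter value. Screening the unlabeled samples was left open. In this paper a rule that treats both kinds is proposed. Suppose that there are $l$ labeled samples and that the ratio of the two regularization parameters varies by a factor $\kappa\ge2$. All but $O(l\ln\kappa\ln(1/\epsilon))$ unlabeled samples are eliminated once, for all parameter values together. The labeled samples are then screened from the remaining data with resolution $\epsilon$, and every decision is exactly valid for the original problem. The bound does not depend on the number of unlabeled samples, the kernel or the graph. The number of retained samples is proved to be optimal, including its leading constant. A memory lower bound of matching order is also proved for arbitrary safe rules at fine resolution.

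## 1. Introduction

Labels are often expensive, while unlabeled data are plentiful. Laplacian support vector machine (LapSVM) uses such data through a graph regularization term (Belkin et al., 2006). With $l$ labeled and $u$ unlabeled samples, its dual problem has only $l$ variables. However, the dual matrix depends on all $l+u$ samples and changes with the two regularization parameters, so parameter selection is costly.

Several remedies have been studied. Melacci and Belkin (2011) train in the primal. Tsang and Kwok (2006) obtain sparse solutions by changing the regularizer. Graph sparsification removes edges but keeps the samples (Calandriello et al., 2016). The deformed kernel of Sindhwani et al. (2005) absorbs the unlabeled samples for one fixed ratio of the parameters.

Safe screening determines part of the solution before training (El Ghaoui et al., 2012). Rules for SVM were given by Ogawa et al. (2013) and Wang et al. (2014), and Yang and Xu (2018) extended the latter to LapSVM. Duality gap rules accept inexact reference solutions (Ndiaye et al., 2017) and have recently been applied to robust SVM (Nguyen et al., 2026). The RYU ball of Tran et al. (2023) improves the gap ball and unifies many earlier safe balls. When these tests are applied to LapSVM, they still require the full problem at each parameter value. To our knowledge, none of them settles the question with which Yang and Xu end their paper, namely how to screen the unlabeled samples.

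This question is answered here by combining variational inequalities with rational Krylov projection. The projection is a known model reduction technique (Druskin et al., 2009), and reduced models of graph Laplacians have been used for clustering (Druskin et al., 2018). Safe screening from an approximate data matrix was studied for the Lasso by Dantas and Gribonval (2019). Three contributions are made.

(i) A rule is given that keeps a number of unlabeled samples bounded independently of $u$ and remains exactly safe (Theorem 5). Its cost per parameter value is also bounded independently of $u$. The rule of Yang and Xu and the RYU test are special cases.

(ii) The worst-case number of unlabeled samples that must be kept is determined up to a factor $1+o(1)$, uniformly in $l$ and in the parameter range (Theorem 8).

(iii) A lower bound is proved on the memory of every deterministic safe rule, whatever its form or running time (Theorem 9). The proposed rule attains its order.

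Section 2 recalls LapSVM and the existing rule. Section 3 derives the new rule, Section 4 proves its optimality, and Section 5 concludes.

## 2. Related works

Let $x_1,\dots,x_l$ have labels $y_i\in\{1,-1\}$, and let $x_{l+1},\dots,x_n$ be unlabeled, where $n=l+u$. Let $\phi$ be the feature map, with the bias absorbed into it. The span $\mathcal H$ of the $\phi(x_i)$ is identified with a Euclidean space. Write $\Phi=[\phi(x_1),\dots,\phi(x_n)]$ and $K=\Phi^T\Phi$, and let $L\succeq0$ be the graph Laplacian. Define
$$B=\Phi L\Phi^T,\qquad (Zw)_i=y_i\phi(x_i)^Tw\quad(i\le l),\qquad c=\frac1{2\gamma_1},\qquad t=\frac{\gamma_2}{\gamma_1}.$$
With $w=\Phi\alpha$, LapSVM is
$$\min_{w\in\mathcal H}\ P(w)=\frac1{2c}w^T(I+tB)w+\sum_{i=1}^l\max\{0,1-(Zw)_i\}.\tag{1}$$
Its dual is
$$\max_{\beta\in[0,1]^l}\ e^T\beta-\tfrac12\beta^TQ\beta,\qquad Q=cG(t),\quad G(t)=Z(I+tB)^{-1}Z^T,\tag{2}$$
where $e$ is the vector of ones. The margin vector $m^*=Zw^*=Q\beta^*$ is unique. The Karush–Kuhn–Tucker (KKT) conditions are
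$$m_i^*>1\Rightarrow\beta_i^*=0,\qquad m_i^*<1\Rightarrow\beta_i^*=1.\tag{3}$$

Suppose that $\beta^{(0)}$ solves (2) at earlier parameters, with matrix $Q^{(0)}$, and let $H=Q^{(0)}+Q$. Theorem 4 of Yang and Xu (2018) combines (3) with the estimate
$$\Big|m_i^*-\tfrac12(H\beta^{(0)})_i\Big|\le\sqrt{Q_{ii}}\,\sqrt{\beta^{(0)T}\big(\tfrac14HQ^{-1}H-Q^{(0)}\big)\beta^{(0)}}.\tag{4}$$
The printed statement has $Q_{ii}$ in place of $\sqrt{Q_{ii}}$, but its proof gives (4), and the square root is needed. For $Q^{(0)}=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix}$ and $Q=0.7Q^{(0)}$, the printed test sets $\beta_i=1$, whereas $\beta_i^*=20/21$. Their algorithm spends $O(n^3)$ operations per parameter value to form $Q$.

After rescaling $L$, the parameters are taken from
$$\Gamma=\{(\gamma_1,\gamma_2):\gamma_1>0,\ 1\le t\le\kappa\},\qquad \kappa>1.$$
Write $\|v\|_M=(v^TMv)^{1/2}$, and let $M^+$ denote the pseudoinverse. Three notions will be used.

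- A rule is **safe** if every value $\beta_i\in\{0,1\}$ that it fixes is correct for the full problem (2).
- A safe rule has **resolution $\epsilon$** if it fixes every $i$ with $|m_i^*-1|>\epsilon\sqrt{Q_{ii}}\,\|\beta^*\|_Q$. This is the natural scale of (4): if both parameters grow by a factor $1+h$, the right side of (4) equals $\frac h2\sqrt{Q_{ii}}\|\beta^{(0)}\|_Q$.
- An **$\epsilon$-reduction of size $k$** is a problem of the form (1) with $l$ labeled and $k$ unlabeled samples. Its matrices $\tilde K,\tilde L\succeq0$ are arbitrary but independent of $\gamma$. For every $\gamma\in\Gamma$, it must have a dual solution $\tilde\beta$, with margins $\tilde m\in\operatorname{range}Q$, such that
$$\|\tilde\beta-\beta^*\|_Q\le\epsilon\|\beta^*\|_Q,\qquad\|\tilde m-m^*\|_{Q^+}\le\epsilon\|\beta^*\|_Q.\tag{5}$$

## 3. A safe screening rule for labeled and unlabeled samples

We first explain how an unlabeled sample can be eliminated. A feasible set for the original solution is then built from the remaining data, and the rule follows from it.

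### 3.1. Motivations

Plain deletion does not work. Let $K=I$, and let the graph consist of two cliques of size $N$, each containing one labeled sample. For small $c$, both margins equal
$$c\Big(\frac1N+\frac{1-1/N}{1+tN}\Big)\in\Big[\frac cN,\frac{2c}N\Big].$$
Deleting three quarters of a clique therefore at least doubles its margin.

A screened labeled sample with $\beta_i^*=1$ leaves its contribution in the linear term of the dual. In the same spirit, we let an eliminated unlabeled sample leave its contribution in the regularization matrix. Let $\mathcal H_l=\operatorname{range}Z^T$ be the span of the labeled features.

**Lemma 1.** *Let $V$ be a subspace with $\mathcal H_l\subseteq V\subseteq\mathcal H$, and let $k=\dim V-\dim\mathcal H_l$.*

1. *Problem (1) restricted to $V$ is equivalent to a problem of the form (1) on the labeled samples and $k$ of the unlabeled ones. It has the original kernel and a matrix $\tilde L\succeq0$ independent of $\gamma$.*
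2. *Its dual matrix $\tilde Q=c\tilde G(t)$ has the same range as $Z$ and $Q$. From $O(l(l+k))$ stored numbers, one can compute $\operatorname{diag}\tilde Q$, $\tilde Q\beta$ and $m^T\tilde Q^+m$ in $O(l(l+k))$ operations, for any $\gamma$, any $\beta$ and any $m\in\operatorname{range}Z$.*

**Proof.** Choose $k$ unlabeled samples whose features are independent modulo $\mathcal H_l$. Let $\Phi'$ consist of their features and the labeled ones, written in orthonormal coordinates of their span $\mathcal H'$. There is an isometry $U$ from $\mathcal H'$ onto $V$ that fixes $\mathcal H_l$. It preserves norms and margins. Put $\tilde L=\Phi'^+U^TBU(\Phi'^+)^T$. Then $\Phi'\tilde L\Phi'^T=U^TBU$, which proves part 1.

The ranges agree because $ZV=\operatorname{range}Z$. Diagonalizing the compression of $B$ to $V$ gives
$$\tilde G(t)=\sum_{j=1}^N\frac{v_jv_j^T}{1+t\lambda_j},\qquad v_j\in R^l,\quad\lambda_j\ge0,\quad N\le l+k.\tag{6}$$
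This gives the diagonal and the product at the stated cost.

Finally, let $g_1,\dots,g_k$ be orthonormal eigenvectors of the compression of $B$ to $V\cap\ker Z$, with eigenvalues $\nu_j$. Put $w_0=Z^+m$. Then
$$m^T\tilde G(t)^+m=\min_{w\in V,\ Zw=m}w^T(I+tB)w=\|w_0\|^2+t\,w_0^TBw_0-\sum_{j=1}^k\frac{t^2(g_j^TBw_0)^2}{1+t\nu_j}.$$
This needs two fixed quadratic forms and $k$ fixed linear forms in $m$. ∎

We call this problem the *reduced problem*. Its matrix $\tilde L$ need not be a graph Laplacian. The identity of the retained samples is immaterial, and the essential choice is that of $V$.

### 3.2. Feasible set construction

Choose distinct nodes $t_j=z_j^2$ with $z_j>0$, $j=1,\dots,p$, and put
$$V=\mathcal H_l+\sum_{j=1}^p(I+t_jB)^{-1}\mathcal H_l,\qquad b(z)=\prod_{j=1}^p\frac{z-z_j}{z+z_j}.\tag{7}$$
Then $k\le\min\{u,lp\}$. Since $(I+t_jB)^{-1}\Phi=\Phi(I+t_jLK)^{-1}$, the stored numbers are obtained from $p$ matrix factorizations of order $n$ and $O(n^2lp)$ further operations. This is done only once.

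Let $\mathbf K$ be the complete elliptic integral of the first kind, as a function of the modulus, and set
$$\mu=\frac\pi2\,\frac{\mathbf K(\sqrt{1-1/\kappa})}{\mathbf K(1/\sqrt\kappa)},\qquad\text{so that}\qquad\tfrac12\ln\kappa\le\mu\le\tfrac12\ln(16\kappa).$$
The following classical result supplies the nodes.

**Lemma 2** (Zolotarev; see Akhiezer, 1990, §§50–51, and Beckermann and Townsend, 2017, Eq. (3.1) and Corollary 3.2). *For each $p\ge1$ there are distinct $z_1,\dots,z_p\in(1,\sqrt\kappa)$ and a number $\zeta_p\in(0,1)$ with the following properties. On $[1,\sqrt\kappa]$ we have $|b|\le\zeta_p$, and $b$ takes the values $\pm\zeta_p$ with alternating signs at $p+1$ points. Moreover,*
$$\exp(-\pi^2p/\mu)\le\zeta_p^2\le4\exp(-\pi^2p/\mu).$$

The next lemma is a block version of the relative error bound for Markov functions in Beckermann et al. (2021, Theorem 2.1). Its proof uses the same extremal function.

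**Lemma 3.** *For any nodes and any $\gamma_1,\gamma_2>0$,*
$$\tilde Q\preceq Q\preceq(1+\eta)\tilde Q,\qquad\eta=\frac{4b(\sqrt t)^2}{(1-b(\sqrt t)^2)^2}.\tag{8}$$

**Proof.** Put $A=I+tB$, and let $g=Z^T\beta$ for any $\beta\in R^l$. Since $\beta^T\tilde G\beta=\max_{v\in V}(2g^Tv-v^TAv)$, we have
$$\beta^T(G-\tilde G)\beta=\min_{v\in V}(g-Av)^TA^{-1}(g-Av)\ge0.\tag{9}$$
If $t$ is a node, then $A^{-1}g\in V$ and the minimum is zero.

Otherwise, define a rational function $C$ by
$$C(-z^{-2})=b(z)+\frac1{b(z)}=\frac{\prod_j(1-z_j/z)^2+\prod_j(1+z_j/z)^2}{\prod_j(1-t_j/z^2)}.$$
The numerator is even in $1/z$. Hence $C(\lambda)$ is a polynomial of degree at most $p$ divided by $\prod_j(1+t_j\lambda)$. For $\lambda>0$, $z$ is imaginary and $|b(z)|=1$. Thus $|C|\le2$ on $[0,\infty)$.

The function
$$\psi(\lambda)=\frac{1-C(\lambda)/C(-1/t)}{1+t\lambda}$$
is a polynomial of degree less than $p$ divided by $\prod_j(1+t_j\lambda)$. By partial fractions, $v=\psi(B)g$ lies in $V$. For this $v$ we have $g-Av=C(B)g/C(-1/t)$. With $b=b(\sqrt t)$, (9) gives
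$$G-\tilde G\preceq\frac{4b^2}{(1+b^2)^2}\,G,$$
which rearranges to the upper bound in (8). ∎

On $\operatorname{range}Z$, write $\langle v,v'\rangle_*=v^T\tilde Q^+v'$, with norm $\|\cdot\|_*$. For any reference pair $m\in\operatorname{range}Z$ and $\beta\in[0,1]^l$, define
$$a=\tfrac12(m+\tilde Q\beta),\qquad d=\tfrac12(m-\tilde Q\beta),\qquad\delta=\sum_i\big[\max\{0,1-m_i\}-\beta_i(1-m_i)\big]\ge0,$$
$$r=\sqrt{\delta+\|d\|_*^2},\qquad R=(1+\eta)r+\eta\|a\|_*.\tag{10}$$
These quantities involve only the reduced problem. If $m=Zw$ with $w\in V$, its duality gap at $(w,\beta)$ is at least $\delta+2\|d\|_*^2\ge r^2$. Hence $r\to0$ as the reduced problem is solved.

**Theorem 4.** *If $\tilde Q\preceq Q\preceq(1+\eta)\tilde Q$, then every solution of the full problem (2) satisfies*
$$\|m^*-a\|_*\le R,\qquad\|\tilde Q\beta^*-a\|_*\le R.$$

**Proof.** The variational inequality for (2) gives $(\beta^*-\beta)^T(e-m^*)\ge0$. The definition of $\delta$ gives $(\beta^*-\beta)^T(e-m)\le\delta$. Subtracting,
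$$\langle\tilde Q(\beta^*-\beta),\,m^*-m\rangle_*\le\delta.$$
Put $a^*=\frac12(m^*+\tilde Q\beta^*)$ and $d^*=\frac12(m^*-\tilde Q\beta^*)$. The left side equals $\|a^*-a\|_*^2-\|d^*-d\|_*^2$. Therefore
$$\|a^*-a\|_*\le\sqrt{\delta+(\|d\|_*+\|d^*\|_*)^2}\le r+\|d^*\|_*.$$

On $\operatorname{range}Z$, the operator $M=Q\tilde Q^+$ is self-adjoint for $\langle\cdot,\cdot\rangle_*$, and its spectrum lies in $[1,1+\eta]$. From $m^*=M\tilde Q\beta^*$ we get $d^*=(M-I)(M+I)^{-1}a^*$. Hence
$$\|d^*\|_*\le\frac\eta{2+\eta}\|a^*\|_*\le\frac\eta{2+\eta}\big(\|a\|_*+r+\|d^*\|_*\big),$$
that is, $2\|d^*\|_*\le\eta(\|a\|_*+r)$. Both $m^*=a^*+d^*$ and $\tilde Q\beta^*=a^*-d^*$ are within $r+2\|d^*\|_*\le R$ of $a$. ∎

For $\eta=0$, this is the RYU ball of Tran et al. (2023) for the SVM with matrix $Q$.

### 3.3. The screening rule

**Theorem 5 (Joint SSR).** *Build the reduced problem from (7), and let $(\tilde w,\tilde\beta)$, with $\tilde w\in V$, denote its solution. For arbitrary nodes, parameters and reference pair, the following hold.*

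**(a)** *The tests*
$$a_i-\sqrt{\tilde Q_{ii}}\,R>1\ \Rightarrow\ \beta_i^*=0,\qquad a_i+\sqrt{\tilde Q_{ii}}\,R<1\ \Rightarrow\ \beta_i^*=1\tag{11}$$
*are safe for both the full and the reduced problem. Testing all $i$ costs $O(l(l+k)+p)$ operations.*

**(b)** *For every input $x$,*
$$|\phi(x)^T(w^*-\tilde w)|\le\sqrt{c\,\eta\,K(x,x)}\ \|\tilde\beta\|_{\tilde Q}.$$

*Now let $0<\epsilon\le1$, and use the nodes of Lemma 2 with*
$$p=\Big\lceil\frac\mu{\pi^2}\ln\frac{144}\epsilon\Big\rceil,\qquad\text{so that}\qquad k\le lp\le l\Big\lceil\frac{\ln(16\kappa)}{2\pi^2}\ln\frac{144}\epsilon\Big\rceil.\tag{12}$$

**(c)** *For every $\gamma\in\Gamma$, rule (11) has resolution $\epsilon$ whenever $r\le\epsilon\|\beta^*\|_Q/4$.*

**(d)** *The reduced problem is an $\epsilon$-reduction.*

**Proof.** (a) Let $e_i$ be the $i$-th unit vector. By Theorem 4,
$$|m_i^*-a_i|=|\langle\tilde Qe_i,m^*-a\rangle_*|\le\sqrt{\tilde Q_{ii}}\,R.\tag{13}$$
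Then (3) gives (11). The hypothesis of Theorem 4 also holds with $\tilde Q$ in place of $Q$, so the tests are safe for the reduced problem too. The cost follows from Lemma 1.

(b) Duality gives $P(\tilde w)=e^T\tilde\beta-\frac12\|\tilde\beta\|_{\tilde Q}^2$ and $P(w^*)\ge e^T\tilde\beta-\frac12\|\tilde\beta\|_Q^2$. By strong convexity and (8),
$$\frac1{2c}\|\tilde w-w^*\|^2\le P(\tilde w)-P(w^*)\le\frac\eta2\|\tilde\beta\|_{\tilde Q}^2.$$
The claim follows from the Cauchy–Schwarz inequality.

(c) Lemma 2 gives $b(\sqrt t)^2\le\epsilon/36$, so $\eta\le0.118\epsilon<\epsilon/8$. By (8), $Q^+\preceq\tilde Q^+\preceq(1+\eta)Q^+$. Hence
$$\|a\|_*\le\|m^*\|_*+R\le\sqrt{1+\eta}\,\|\beta^*\|_Q+R.$$
Substitution in (10) yields
$$R\le\frac{(1+\eta)r+\eta\sqrt{1+\eta}\,\|\beta^*\|_Q}{1-\eta}\le\frac\epsilon2\|\beta^*\|_Q.\tag{14}$$
By (13), every $i$ with $|m_i^*-1|>2\sqrt{\tilde Q_{ii}}R$ is fixed. Since $\tilde Q_{ii}\le Q_{ii}$, the resolution is $\epsilon$.

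(d) Take $(m,\beta)=(\tilde m,\tilde\beta)$. Then $r=0$ and $a=\tilde m=\tilde Q\tilde\beta$. Theorem 4 gives $\|\tilde m-m^*\|_{Q^+}\le R$ and $\|\tilde\beta-\beta^*\|_Q\le\sqrt{1+\eta}\,R$. Now (14) implies (5). ∎

Part (b) certifies a predicted label of the full LapSVM whenever $|\phi(x)^T\tilde w|$ exceeds the stated bound. Only the values of a basis of $V$ at the validation points need to be stored for this purpose.

On a finite grid, the elimination can also be made exact.

**Corollary 6 (Sequential joint SSR).** *Let the nodes be the distinct ratios $\gamma_2/\gamma_1$ of a parameter grid. At every grid point the reduced and full problems have the same dual solutions, and $\tilde w=w^*$. If $(m,\beta)$ is the solution at any other grid point, then (13) is the estimate (4), with $Q^+$ in place of $Q^{-1}$. For an $N\times N$ grid with one common logarithmic step, $k\le l(2N-1)$.*

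**Proof.** On the grid $\eta=0$, so $\tilde Q=Q$, and part (b) gives $\tilde w=w^*$. For the stated reference pair, (3) gives $\delta=0$. Also $a=\frac12H\beta^{(0)}$ and $d=(\frac12H-Q)\beta^{(0)}$. Expanding $R^2=d^TQ^+d$ gives (4). The $N\times N$ grid has $2N-1$ distinct ratios. ∎

Thus the rule of Yang and Xu is recovered without monotone parameters, an invertible $Q$, or an inversion at each step. Their benchmark grid has 1600 points and $\kappa=2^{30}$. Corollary 6 treats it exactly with 79 factorizations. Theorem 5 covers the whole continuous range at $\epsilon=10^{-3}$ with 15 factorizations and $k\le15l$.

**Algorithm 1** (Joint SSR for LapSVM).

1. Choose the nodes, form $V$ by (7), and store the quantities of Lemma 1.
2. Set $m=0$ and $\beta=0$.
3. For each parameter value, in any order:
   - compute (10) and fix variables by (11);
   - solve the reduced dual in the remaining variables, repeating (11) as $r$ decreases;
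   - keep the resulting $(m,\beta)$ as the next reference pair, and bound the validation outputs by Theorem 5(b).

Safety does not require an exact reference pair, so solver errors at earlier parameters cannot cause a wrong decision later.

## 4. Optimality analysis

Put $s=c/\sqrt t=1/(2\sqrt{\gamma_1\gamma_2})$, so that $Q=s\sqrt t\,G(t)$. The hard datasets come from the following lemma.

**Lemma 7.** *Consider finitely many bounded continuous functions $W$ from $(0,\infty)$ to the positive semidefinite $l\times l$ matrices. For each there is a LapSVM problem whose $\sqrt t\,G(t)$ is arbitrarily close, uniformly on $[1,\kappa]$, to*
$$F_W(t)=\frac{\sqrt t}\pi\int_0^\infty\frac{W(\lambda)}{1+t\lambda}\,\frac{d\lambda}{\sqrt\lambda}.$$
*The problems can be chosen with the linear kernel, unweighted graphs and identical labeled samples.*

**Proof.** Truncate the integral, take a Riemann sum and split its terms into matrices of rank one. This approximates $F_W/\sqrt t$ by a sum $\sum_jv_jv_j^T/(1+t\lambda_j)$ with $\lambda_j>0$.

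Choose $\sigma>0$ with $\sum_jv_jv_j^T\preceq\sigma I$ for the whole family. Append terms with very large $\lambda_j$ so that equality holds. Their effect on $[1,\kappa]$ is arbitrarily small. Append zero vectors so that all sums have the same length $N$.

Let $Z=[v_1,\dots,v_N]$. Take labeled samples $x_i=y_iZ^Te_i$ and unlabeled samples $x_{l+j}=x_1+\sqrt{\lambda_j}\,e_j$ in $R^N$. Join each unlabeled sample to $x_1$. Then $B=\operatorname{diag}(\lambda_j)$, and $G$ is the required sum. Since $ZZ^T=\sigma I$ throughout the family, orthogonal transformations make the labeled samples coincide. ∎

Euler's integral $\int_0^\infty\lambda^{\alpha-1}(1+t\lambda)^{-1}d\lambda=\pi t^{-\alpha}/\sin\pi\alpha$, at $\alpha=\frac12+\mathrm i\omega$, shows that the linear map $W\mapsto F_W$ sends
$$\cos(\omega\ln\lambda)\quad\text{to}\quad\frac{\cos(\omega\ln t)}{\cosh\pi\omega}.\tag{15}$$
In particular, it fixes constants. We also use the standard fact that the solution of (2) depends continuously on a positive definite $Q$.

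### 4.1. Number of unlabeled samples

**Theorem 8.** *Let $l\ge1$ and $\epsilon,\theta\in(0,1)$. There is a LapSVM problem for which every $\epsilon$-reduction has size*
$$k\ge(1-\theta)\,l\,q,\qquad q=\Big\lfloor\frac\mu{\pi^2}\ln\frac{\sqrt\theta}{100\epsilon}\Big\rfloor.$$
*Consequently, the smallest size that suffices for all problems with $l$ labeled samples is*
$$(1+o(1))\,\frac\mu{\pi^2}\,l\ln\frac1\epsilon\qquad(\epsilon\to0),$$
*uniformly in $l\ge1$ and $\kappa\ge2$.*

**Proof.** Assume $q\ge1$, and let $\zeta=\zeta_{2q}$. By Lemma 2, $\zeta\ge100\epsilon/\sqrt\theta$. We first show that the solutions determine most of the reduced dual matrix. We then apply a matrix form of de la Vallée Poussin's alternation argument.

*Step 1: the dataset.* Let $s_i=4^i$ and $D=\operatorname{diag}(1/s_i)$, $i=1,\dots,l$. For $Q=sD$, the solution is
$$\beta_i(s)=\min\{1,s_i/s\},\qquad m_i(s)=\min\{1,s/s_i\}.$$
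Only the values $s\in\{s_j/2,s_j,2s_j\}$, $j\le l$, are used. At these values,
$$\|\beta(s)\|_Q^2=\sum_i\min\{s/s_i,s_i/s\}\le5/3.$$
Take the problem given by Lemma 7 for $W=D$, and any $\epsilon$-reduction of it. Fix $t\in[1,\kappa]$ and put
$$f=D^{-1/2}m=sD^{1/2}\beta,\qquad\hat f=D^{-1/2}\tilde m,\qquad\check f=sD^{1/2}\tilde\beta.$$
Then $\hat f=F\check f$, where $F=\sqrt t\,D^{-1/2}\tilde G(t)D^{-1/2}$. Since $\sqrt{5/3}<4/3$, a sufficiently accurate choice in Lemma 7 and (5) give, for all $t\in[1,\kappa]$,
$$\|\hat f(s)-f(s)\|\le\tfrac43\epsilon\sqrt s,\qquad\|\check f(s)-f(s)\|\le\tfrac43\epsilon\sqrt s.$$

*Step 2: recovering $F$.* Define
$$\Delta_jf=s_j^{-1/2}\big[3f(s_j)-2f(s_j/2)-f(2s_j)\big].$$
This operation annihilates affine functions of $s$. Every coordinate of $f$ except the $j$-th is affine on $[s_j/2,2s_j]$, and direct evaluation gives $\Delta_jf=e_j$.

Let $\hat X$ and $\check X$ have columns $\Delta_j\hat f$ and $\Delta_j\check f$. Then $\hat X=F\check X$, and the $j$-th column of each is within $\frac43(3+2\sqrt2)\epsilon<8\epsilon$ of $e_j$. Hence
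$$\Omega=(\hat X-I)^T(\hat X-I)+(\check X-I)^T(\check X-I)$$
has trace at most $128l\epsilon^2$. The number of its eigenvalues above $\zeta^2/16$ is at most $2048l\epsilon^2/\zeta^2\le\theta l/4$.

For $v$ in the span of the other eigenvectors, $\|\check Xv\|\ge\frac34\|v\|$ and $\|\hat Xv-\check Xv\|\le\frac\zeta2\|v\|$. The vectors $g=\check Xv$ therefore form a subspace of dimension at least $(1-\theta/4)l$ on which
$$\big|g^TFg-\|g\|^2\big|\le\tfrac23\zeta\|g\|^2.\tag{16}$$

*Step 3: counting zeros.* Use Lemma 2 with $2q$ nodes, and write
$$\prod_{j=1}^{2q}(z+z_j)=P_0(z^2)+zP_1(z^2).$$
The polynomials $P_0$ and $P_1$ have positive coefficients and degrees $q$ and $q-1$. The function $\rho=P_1/P_0$ satisfies
$$\sqrt t\,\rho(t)=\frac{1-b(\sqrt t)}{1+b(\sqrt t)}.$$
At $2q+1$ successive points of $[1,\kappa]$, this value is alternately at most $1-\zeta$ and at least $1+\zeta$.

Put $T(t)=\tilde G(t)-\xi\rho(t)D$, where $\xi$ is close to 1 and $\det T(1)\ne0$. By (16), at those points $T$ has alternately at least $(1-\theta/4)l$ positive and at least $(1-\theta/4)l$ negative eigenvalues. In each of the $2q$ intervals between them, at least $(1-\theta/2)l$ of its ordered eigenvalues therefore vanish somewhere.

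Ordered eigenvalues are locally Lipschitz in $t$. So if $\nu$ of them vanish at one point, $\det T$ has a zero of order at least $\nu$ there. Thus $\det T$ has at least $(2-\theta)ql$ zeros, counted with multiplicity.

On the other hand, the matrix $\tilde G$ of any reduction has the form (6) with $N\le l+k$. A determinant is affine in the coefficient of a rank-one term. By homogeneity, $\det T$ is therefore a linear combination of the functions
$$\rho^{\,l-|J|}\prod_{j\in J}(1+t\lambda_j)^{-1},\qquad J\subseteq\{1,\dots,N\},\quad|J|\le l.$$
It follows that $P_0^{\,l}\prod_j(1+t\lambda_j)\det T$ is a nonzero polynomial of degree at most $(q-1)l+N\le ql+k$. Comparing its degree with its number of zeros gives $k\ge(1-\theta)ql$.

For the last assertion, take $\theta=1/\ln(1/\epsilon)$ and compare with (12). The rounding terms are uniformly negligible because $\mu\ge\frac12\ln2$. ∎

The leading constant does not depend on using very large values of $s$. In the proof one may instead take $s_i=1+i/l$ and
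$$\Delta_jf=2l\sqrt{s_j}\,\big[2f(s_j)-f(s_j-\tfrac1{2l})-f(s_j+\tfrac1{2l})\big].$$
Again $\Delta_jf=e_j$. Now $\|\beta(s)\|_Q^2\le l$, and the column errors are at most $24l^{3/2}\epsilon$. Hence the lower bound holds with $3l^{3/2}\epsilon$ in place of $\epsilon$, even if (5) is required only for $1\le s\le3$.

### 4.2. Memory of an arbitrary rule

A safe rule need not construct a reduced problem or estimate the solution. The next bound concerns only its decisions.

**Theorem 9.** *Let $l\ge3$ and $\epsilon\le(2l+\ln\kappa)^{-16}$. Suppose that a deterministic rule receives the labeled samples, the parameter $\gamma$, and $S$ bits computed from the whole problem before $\gamma$ is known. Suppose that, on every problem, it is safe and has resolution $\epsilon$ for all $\gamma\in\Gamma$ with $1\le s\le2$. Then*
$$S\ge10^{-5}\,l^2\ln\kappa\,\ln^2(1/\epsilon).$$

**Proof.** *Step 1: one ratio.* Let $h=\lfloor l/3\rfloor\ge l/5$. Call $2h$ labeled samples anchors, indexed by $\alpha$, and the others probes, indexed by $i$. Put $s_\alpha=1+\alpha/(2h)$ and $D=\operatorname{diag}(1/s_\alpha)$.

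Given numbers $|\psi_{ij}|\le1/4$, $j=1,\dots,h$, there is a unique matrix $X$ for which the functions $g_i(s)=\sum_\alpha X_{i\alpha}\min\{s,s_\alpha\}$ satisfy
$$g_i(s_{2j-1})=\tfrac12+\psi_{ij},\qquad g_i(s_{2j})=\tfrac32+\psi_{ij}.$$
Indeed, $X_{i\alpha}$ is the drop in slope of $g_i$ at $s_\alpha$. All slopes have modulus at most $3h\le l$. Thus $|X_{i\alpha}|\le2l$ and $\|X\|\le l^2$. The matrix
$$M(\psi)=\begin{pmatrix}D&X^T\\X&\epsilon^{-1}I\end{pmatrix}$$
is affine in $\psi$. Since $D\succeq I/2$ and $\epsilon^{-1}\ge4l^4+1$, it satisfies $M(\psi)\succeq I/4$.

Consider (2) with $Q=sM(\psi)$ and $1\le s\le2$. Put $v=s\beta^*$, so that $m^*=M(\psi)v$. A probe with $v_i>0$ has $m_i^*\le1$, whence
$$v_i\le\epsilon(1+8hl)\le3l^2\epsilon.$$
For an anchor, the KKT conditions say that $v_\alpha$ is the projection of $s_\alpha(1-\sum_iX_{i\alpha}v_i)$ onto $[0,s]$. Hence $|v_\alpha-\min\{s,s_\alpha\}|\le12l^4\epsilon$, and
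$$|m_i^*-v_i/\epsilon-g_i(s)|\le24l^6\epsilon.$$
Also $\|\beta^*\|_Q^2=\beta^{*T}m^*\le l$, so $\epsilon\sqrt{Q_{ii}}\|\beta^*\|_Q\le\sqrt{2l\epsilon}$. The assumption on $\epsilon$ gives $24l^6\epsilon+\sqrt{2l\epsilon}<\epsilon^{1/3}$. Therefore
$$\begin{aligned}g_i(s)>1+\epsilon^{1/3}&\ \Rightarrow\ m_i^*-1>\epsilon\sqrt{Q_{ii}}\|\beta^*\|_Q,\\ g_i(s)<1-\epsilon^{1/3}&\ \Rightarrow\ \beta_i^*>0.\end{aligned}\tag{17}$$
For the second line, $\beta_i^*=0$ would give $m_i^*<1$, contrary to (3).

*Step 2: a large family.* We use the classical packing of analytic functions by their Fourier coefficients (Kolmogorov and Tikhomirov, 1959). Let
$$N=\Big\lfloor\frac{\ln\kappa\,\ln(1/\epsilon)}{8\pi^2}\Big\rfloor,\qquad\omega_\nu=\frac{\pi\nu}{\ln\kappa},\qquad\psi_{ij}(t)=\sum_{\nu=0}^NA_{ij\nu}\cos(\omega_\nu\ln t).$$
Each $A_{ij\nu}$ ranges over the integer multiples of $4\epsilon^{1/3}$ in $[-\epsilon^{1/4},\epsilon^{1/4}]$. There are at least $\epsilon^{-1/12}/4\ge\epsilon^{-1/48}$ choices per coefficient.

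Define
$$\hat\psi_{ij}(\lambda)=\sum_{\nu=0}^NA_{ij\nu}\cosh(\pi\omega_\nu)\cos(\omega_\nu\ln\lambda).$$
We have $\cosh\pi\omega_\nu\le\epsilon^{-1/8}$, $\ln\kappa\le\epsilon^{-1/16}$ and $\ln(1/\epsilon)\le6\epsilon^{-1/16}$. So both $|\psi_{ij}|$ and $|\hat\psi_{ij}|$ are at most $(N+1)\epsilon^{1/8}\le1/4$. Thus $W(\lambda)=M(\hat\psi(\lambda))$ is admissible in Lemma 7, and (15) gives $F_W(t)=M(\psi(t))$.

*Step 3: separation.* The cosines are orthogonal for $\ln t\in[0,\ln\kappa]$. For two different members $\psi,\psi'$ of the family, there are therefore $i,j,t$ with
$$|\psi_{ij}(t)-\psi'_{ij}(t)|\ge2\sqrt2\,\epsilon^{1/3}.$$
On $[s_{2j-1},s_{2j}]$, the two corresponding functions $g_i$ differ by the constant $\psi_{ij}(t)-\psi'_{ij}(t)$, and their average passes through 1. At that value of $s$, one member satisfies the first line of (17) and the other satisfies the second.

The family is finite and the conclusions in (17) are strict. They persist for the problems of Lemma 7, which share their labeled samples. The rule must set $\beta_i=0$ for one problem and must not do so for the other, so their bit strings differ. Consequently
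$$S\ge\frac{h^2(N+1)}{48}\log_2\frac1\epsilon\ge10^{-5}\,l^2\ln\kappa\,\ln^2\frac1\epsilon.\qquad∎$$

This order is attained by the proposed rule when $2\le\kappa\le1/\epsilon$ and $\|G(1)\|,\|G(1)^{-1}\|\le\epsilon^{-O(1)}$. That class contains the problems just constructed. To see it, rewrite (6) as
$$\tilde G(t)=\sum_j\frac{\bar v_j\bar v_j^T}{1+(t-1)\bar\lambda_j},\qquad\bar v_j=\frac{v_j}{\sqrt{1+\lambda_j}},\quad\bar\lambda_j=\frac{\lambda_j}{1+\lambda_j}\in[0,1].$$
Here $\sum_j\bar v_j\bar v_j^T\preceq G(1)$, and $\tilde G(t)\succeq G(1)/(2\kappa)$ on $[1,\kappa]$. Rounding each stored number to $O(\ln(1/\epsilon))$ bits thus changes every quadratic form of $\tilde G(t)$ by a factor within $1\pm\epsilon/400$.

After division by $1+\epsilon/400$, the rounded matrix satisfies the hypothesis of Theorem 4 with $\eta=\epsilon/8$. That is all the proofs of safety and resolution use, and a reference pair with $r=0$ is obtained by solving the rounded problem. The memory is $O(l^2\ln\kappa\ln^2(1/\epsilon))$ bits.

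## 5. Conclusion

Safe screening for LapSVM has been extended to the unlabeled samples. One preprocessing step leaves at most $(1+o(1))\mu\pi^{-2}l\ln(1/\epsilon)$ of them, and no reduction can keep asymptotically fewer in the worst case. All later screening decisions are exact for the original problem.

The reduced solution is exact at the chosen ratios and has a certified error elsewhere. By Theorem 8, exactness on the whole range is impossible with a size independent of $u$. The guarantee removes samples when $u>lp$, so it is most useful when labels are scarce. The analysis assumes exact arithmetic in the preprocessing, and a numerical study remains to be done.
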